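\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\an}[1]{\langle #1 \rangle}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\smod}{\mathsf{mod}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\N}{\pr{N}}
\newcommand{\Q}{\pr{Q}}
\newcommand{\U}{\pr{U}}
\newcommand{\lite}{\ensuremath{\textit{DL-Lite}_{\mathcal{R}}}}
\newcommand{\el}{\ensuremath{\mathcal{EL}_{\bot}}}

\title{Minimal Change Updates of Hybrid Knowledge Bases Are Highly
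Undecidable, Even for a Fixed \lite{} or \el{} TBox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid knowledge bases combine a Description Logic ontology with nonmonotonic
rules. The update semantics of Slota, Leite and Swift handles their ontology
part with Winslett's minimal change operator. Reasoning with this operator is
known to be undecidable for expressive Description Logics. This leaves open
whether it can be automated for a lightweight TBox that never changes.

We show that in general it cannot. Over the usual countably infinite domain of
standard names, there is a fixed TBox for which it is $\Pi^1_2$-complete to
decide, given an ABox, whether one fixed fact survives the insertion of
another. The TBox can be written in \lite{}, using role inclusions and role
disjointness, or in \el{}. These logics are fragments of OWL~2~QL and OWL~2~EL,
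respectively.

For both logics we then determine the exact complexity of ground atom
entailment from finite updatable dynamic hybrid knowledge bases. We also show
that, when the TBox is part of the input, undecidability persists if only
finite states or finite changes are admitted. Finally, we exhibit a \lite{}
insertion whose result no first-order theory describes, even with auxiliary
predicates.
\end{abstract}

\section{Introduction}

Applications that manage large bodies of structured knowledge often need both
ontologies and rules. Description Logics (DLs) provide the former, logic
programs provide the latter, and Hybrid MKNF Knowledge Bases \cite{MR07} give
the two a joint semantics. When the data is large, the ontology is usually
written in a lightweight DL such as \lite{} \cite{CDL07} or \el{} \cite{BBL05},
for which static reasoning takes polynomial time.

Such knowledge also changes. Slota and Leite \cite{SL10} defined updates of a
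hybrid knowledge base by ABoxes. Slota, Leite and Swift \cite{SLS11} let both
components change, provided that the knowledge base splits into ontology layers
and rule layers. In both proposals the ontology is updated with Winslett's
operator \cite{W90}, which replaces each old model by the models of the new
information that differ from it in a minimal set of ground atoms. The second
proposal was motivated by a customs application in which the TBox stays static
while assertions and rules change. Neither paper gives a reasoning procedure,
and here we ask whether one can exist.

In propositional logic, entailment after Winslett's update is
$\Pi^p_2$-complete \cite{EG92}. Without general TBoxes, updates by literals can
be expressed in suitable DLs \cite{LLMW11}. At the other extreme, Baader et
al.~\cite{BLMSW05} proved undecidability for $\mathcal{ALCQI}$ actions with
complex postconditions. For DL-Lite, attention has centred on expressibility.
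The result of an update need not be expressible in DL-Lite
\cite{CKNZ10,ZKNC19}, so it has been approximated \cite{DLPR09,KZC13} or, for
restricted fragments, captured in a richer first-order language \cite{KZC13}.

The closest negative results concern minimal models. Inference from first-order
circumscription over countable structures is $\Pi^1_2$-complete \cite{S87}.
Minimising roles makes $\mathcal{ALC}$ undecidable \cite{BLW09}, and Di Stefano
et al.~\cite{DMOS25} showed that satisfiability in minimal models is
undecidable even for $\mathcal{EL}$. A minimal model, however, is an update of
the \emph{empty} interpretation. An ABox update starts from an \emph{arbitrary}
model of the same TBox, and unknown facts in that model can carry the change
almost anywhere.

\begin{example}[Side Effects of an Insertion]
Suppose that every shipment has an inspector, who is on duty and does not own
it:
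\begin{align*}
\pr{Shipment} &\sub \exists\pr{InspectedBy}, &
\exists\pr{InspectedBy}^- &\sub \pr{OnDuty},\\
\pr{InspectedBy} &\sub \neg\pr{OwnedBy}, &
\pr{OnDuty} &\sub \neg\pr{OnLeave}.
\end{align*}
We know $\pr{Shipment}(s)$ and $\pr{OnLeave}(m)$, and we insert
$\pr{OwnedBy}(s,k)$. In some old models $k$ was the only inspector of $s$. One
minimal repair calls $m$ back from leave, so $\pr{OnLeave}(m)$ is no longer
entailed.
\end{example}

In this paper we determine how hard it is to predict such side effects. For
each of \lite{} and \el{}, we show that
\begin{itemize}
\item deciding whether a fact survives a single insertion is
$\Pi^1_2$-complete, for a fixed TBox, a fixed inserted fact and a fixed query;
\item ground atom entailment from finite updatable dynamic hybrid knowledge
bases is complete for the sets that are truth-table reducible to a $\Pi^1_2$
set;
\item with the TBox as part of the input, survival of a fact stays undecidable
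when only finite states or finite changes are admitted.
\end{itemize}
For \lite{} we also show that the result of an insertion need not be
first-order definable, even with auxiliary predicates. The \lite{} construction
is the main technical contribution, since that logic has no conjunction,
disjunction or functionality. It relies on role inclusions and role
disjointness, and so does not cover the DL-Lite dialects that lack them.

Section~\ref{s:prel} fixes the background. Section~\ref{s:core} presents the
constructions and states the results, which we discuss in Sect.~\ref{s:disc}.
The appendices contain the proofs.

\section{Preliminaries}\label{s:prel}

\noindent\textbf{Description Logics.}
As in \cite{SLS11}, the domain is a countably infinite set $\Delta$ of standard
names, and an \emph{interpretation} is a set of ground atoms over $\Delta$.
Signatures are countable. We write $\smod(\mathcal{O})$ for the set of models
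of $\mathcal{O}$, and we call a role atom $R(u,u')$ an \emph{$R$-edge} from $u$
to $u'$. TBoxes are finite, and an ABox is a finite set of ground atoms.

In \lite{} \cite{CDL07}, a role $R$ is a role name or its inverse, and a basic
concept $B$ is a concept name or $\exists R$. Axioms have the forms $B\sub B'$,
$B\sub\neg B'$, $R\sub R'$ and $R\sub\neg R'$. In \el{}, axioms are inclusions
between concepts built from concept names, $\top$ and $\bot$ using $\sqcap$ and
$\exists R.C$, where $R$ is a role name.

\medskip\noindent\textbf{Classical Updates.}
We write $J'\leq_I J$ if $I\cap J\subseteq J'\subseteq I\cup J$, that is, if
$J'$ differs from $I$ only where $J$ does. We write $J'<_I J$ if also
$J'\neq J$. For sets of interpretations $M$ and $M'$, Winslett's operator is
given by
\[
I\oplus M'=\{J\in M' \mid \text{no } J'\in M' \text{ satisfies } J'<_I J\},
\qquad M\oplus M'=\bigcup_{I\in M} I\oplus M' .
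\]
The \emph{result} of a sequence of theories $\an{\mathcal{O}_i}_{i<k}$ is
$\smod(\mathcal{O}_0)\oplus\dots\oplus\smod(\mathcal{O}_{k-1})$, evaluated from
the left. We fix a constant $a$ and concept names $\U$ and $\Q$. Inserting
$\U(a)$ into an ABox $\A$ under a static TBox $\T$ yields
\[
\res(\T,\A)=\smod(\T\cup\A)\oplus\smod(\T\cup\{\U(a)\}).
\]
A set of interpretations \emph{entails} a ground atom if all its members
contain that atom.

\medskip\noindent\textbf{Dynamic Hybrid Knowledge Bases.}
We recall what we need from \cite{SLS11}. A finite dynamic hybrid knowledge
base is a sequence $\an{\an{\mathcal{O}_i,\mathcal{P}_i}}_{i<k}$ of finite
ontologies and finite ground programs. It is \emph{updatable} if its predicates
can be divided into ordered layers as follows. Every axiom stays within one
layer. Every rule belongs to the layer of its head and mentions no higher
layer. Each layer is either a \emph{rule layer}, with no axioms, or an
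\emph{ontology layer}, whose rules have atoms as heads and bodies in lower
layers.

The layers are processed upwards. In each one, body literals from lower layers
are first evaluated in the models already chosen. This reduces an ontology
layer to a sequence of first-order theories, and its model is their result,
provided that this is nonempty. The models of a rule layer correspond to the
refined dynamic stable models \cite{ABBL05} of the reduced programs. A
\emph{dynamic MKNF model} is the intersection of the chosen models. It agrees
with each of them on the predicates of its layer, and the set of dynamic MKNF
models does not depend on the layering \cite{SLS11}. The knowledge base entails
an atom if all its dynamic MKNF models do. In particular, a nonempty
$\res(\T,\A)$ is the only dynamic MKNF model of
$\an{\an{\T\cup\A,\emptyset},\an{\T\cup\{\U(a)\},\emptyset}}$.

\medskip\noindent\textbf{Computability and Tilings.}
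Completeness refers to computable many-one reductions. A set is
\emph{truth-table reducible} to $\Theta$ if from each input one can compute
finitely many membership questions about $\Theta$, together with a Boolean
function of their answers that decides the input.

A \emph{tile system} is a finite set $\Gamma$ with relations
$\mathit{Hor},\mathit{Ver}\subseteq\Gamma^2$. A \emph{tiling} of
$\mathbb{N}^2$, or of a finite torus, assigns tiles to points so that
horizontal neighbours are related by $\mathit{Hor}$ and vertical neighbours by
$\mathit{Ver}$. Let $\iota_n=0\,1^n\,2$, a word with letters
$\iota_n(0),\dots,\iota_n(n+1)$. We use two standard facts.
\begin{itemize}
\item[(F1)] For every $\Sigma^1_1$ set
$\mathcal{S}\subseteq\mathbb{N}\times 2^\omega$ there is a tile system with a
subset $\Gamma_*$ and a partial labelling of tiles by the letters
$0,1,2,\bar 0,\bar 1$ that has the following property. A pair $(n,\alpha)$ is
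in $\mathcal{S}$ if and only if some tiling of $\mathbb{N}^2$ has a bottom row
spelling $\iota_n\,\overline{\alpha(0)}\,\overline{\alpha(1)}\cdots$ and
infinitely many tiles from $\Gamma_*$ in its first column.
\item[(F2)] No decidable set contains all tile systems that do not tile
$\mathbb{N}^2$ and none that tile a torus \cite{GK72,BGG97}.
\end{itemize}
Fact (F1) is Harel's recurring domino construction \cite{H85} with an infinite
input (see also \cite{F09}). To obtain it, write membership in $\mathcal{S}$ as
$\exists\beta\in2^\omega\,\forall k\,\exists l\,\varphi$ with $\varphi$
recursive. A nondeterministic Turing machine guesses $\beta$ bit by bit,
searches for $l$ for $k=0,1,\dots$, and visits its leftmost cell in a special
state after each success. The rows of the tiling are its configurations.

We fix a $\Sigma^1_1$ set $\mathcal{S}$ such that
$\Theta=\{n\mid(n,\alpha)\in\mathcal{S}\text{ for all }\alpha\}$ is
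$\Pi^1_2$-complete and the section $\{\alpha\mid(0,\alpha)\in\mathcal{S}\}$ is
not Borel. The second condition can be arranged by replacing that one section,
which changes $\Theta$ in at most one point.

\section{The Complexity of Updating Hybrid Knowledge Bases}\label{s:core}

The fact $\Q(a)$ is lost when there \emph{exist} an old state $I$ and a new
state $J$ without $\Q(a)$ such that \emph{every} $J'<_I J$ violates the new
ontology. We let the first quantifier supply a structure and the second range
over its labellings. Subsection~\ref{s:check} isolates this labelling problem.
Subsections~\ref{s:lite} and~\ref{s:el} encode it in the two logics, and
Subsect.~\ref{s:main} draws the consequences.

\subsection{Checkers}\label{s:check}

Let $F$ be a finite set of unary function symbols that contains $s$, $h$, $c_0$
and $c_1$. A word $w=f_k\cdots f_1$ over $F$ denotes the composed function, and
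$\varepsilon$ is the empty word.

\begin{definition}[Frame]
A \emph{frame} $\F$ is a set $W$ with a total function for each $f\in F$ and an
element $a$ that generates $W$, such that $c_0(x)\neq c_1(x)$ for all $x$. Its
\emph{hub} is $o=s(a)$. Its \emph{core} $W_0$ is the least set that contains
$a$ and contains $f(x)$ whenever $x\in W_0$ and $s(f(x))=o$. We put
\[
W_1=\{w(x)\mid x\in W_0,\ |w|\leq 2\}.
\]
\end{definition}

Every element of the core is an $s$-predecessor of the hub, which thus serves
as a spy point \cite{BS95}.

\begin{definition}[Checker and Labelling]
A \emph{checker} $\C$ has finitely many \emph{states}, including a start state
$\pr{S}$ and input states $\pr{In}_0,\pr{In}_1,\pr{In}_2$. It has finitely many
\emph{clauses} of the forms
\[
X\to Y,\qquad X\to Y_1\lor Y_2,\qquad X\to\an{f}Y,\qquad X\to\an{f^-}Y,\qquad
X_1\land X_2\to\bot .
\]
At least one clause has the last form, and no input state occurs on a left-hand
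side.

A \emph{labelling} of a frame is a set of atoms $X(x)$, with $X$ a state and
$x\in W$, that satisfies all clauses at all elements. Here $\an{f}Y$ holds at
$x$ if $Y$ holds at $f(x)$, and $\an{f^-}Y$ holds at $x$ if $Y$ holds at some
$x'$ with $f(x')=x$. A \emph{weak labelling} is defined in the same way, except
that $\an{f^-}Y$ is read as $Y$ at elements with no $f$-predecessor.
\end{definition}

We also write clauses $X\to\varphi$, where $\varphi$ is built from states using
$\land$, $\lor$, $\an{f}$ and $\an{f^-}$. They abbreviate the clauses obtained
by introducing a fresh state for each occurrence of a compound proper
subformula. An empty disjunction is a fresh state $X$ with $X\land X\to\bot$.
For $w=f_k\cdots f_1$ we put $\an{w}=\an{f_1}\cdots\an{f_k}$ and
$\an{w^-}=\an{f_k^-}\cdots\an{f_1^-}$.

\begin{definition}[Acceptance and Rejection]
A \emph{(weak) run for $n$} is a (weak) labelling that contains $\pr{S}(o)$ and
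contains $\pr{In}_j(x)$ only if $x=h^i(a)$ for some $i\leq n+1$ with
$\iota_n(i)=j$ and $a,h(a),\dots,h^i(a)\in W_0$. A run is \emph{local} if it
mentions only elements of $W_1$.

The checker \emph{accepts} $n$ if every frame has a local run for $n$. It
\emph{rejects $n$ on $\F$} if $\F$ has no weak run for $n$ and, in addition,
$s$ is constant with value $a$, both $c_0$ and $c_1$ are constant, $h$ is
injective, and $a,h(a),\dots,h^{n+1}(a)$ are distinct.
\end{definition}

A checker can point out where a frame fails to be a grid, and it can guess a
tiling when there is no such failure. This gives the next two results.

\begin{proposition}[A Checker for $\Theta$]\label{p:theta}
There is a checker that accepts every $n\in\Theta$ and rejects every
$n\notin\Theta$ on some frame.
\end{proposition}

\begin{proposition}[Checkers for Periodic Tilings]\label{p:torus}
From a tile system one can compute a checker that accepts $0$ if the system
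does not tile $\mathbb{N}^2$, and rejects $0$ on a finite frame if the system
tiles a torus.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:check} for both propositions.
\end{proof}

\subsection{Simulating a Checker in \lite{}}\label{s:lite}

In our TBox, $\Q(a)$ can be lost only if $\N(a)$ becomes true, and $\N(a)$
forces the new state $J$ to contain a frame. A closer interpretation that
avoids $\N(a)$ must meet its existential requirements with edges from
$I\cup J$. Its choice among those edges simulates disjunction.

A clause $X_1\land X_2\to\bot$ is simulated by counting. An element must keep
one of two old $K$-edges, and each $X_i$ requires a new \emph{test} edge that
displaces one of them. If both are displaced, the element needs a new $K$-edge,
and this edge can make $\N(a)$ true.

The difficulty is that $I$ is arbitrary. It may provide only one $K$-edge, or
it may contain further facts whose repair leads to $\N(a)$ for unrelated
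reasons. We therefore make the update inspect the old state first. One freely
chosen element of $W_1$ is inspected, and the checker starts only if the
inspection runs to its end. If $I$ is unsuitable at some element of $W_1$, then
choosing that element ends the inspection early and saves $\Q(a)$.

Formally, let $\C^+$ extend $\C$ with new states $\pr{Go}$, $\pr{Chk}$,
$\pr{Done}$ and the clauses
\[
\pr{Go}\to\an{s}\an{s^-}\bigvee_{|w|\leq2}\an{w}\pr{Chk},\qquad
\pr{Done}\to\bigvee_{|w|\leq2}\an{w^-}\an{s}\pr{S}.
\]
Its states become concept names. The members of $F\cup\{d_1,d_2,t_1,t_2,z\}$,
where the last five symbols are new, become role names called \emph{scaffold
roles}. We write $R\leadsto R'$ for $\exists R^-\sub\exists R'$. A set on the
right-hand side of an inclusion stands for one axiom per member.

\begin{definition}[The \lite{} Encoding]
The TBox $\T_\C$ consists of the following axioms, where $i$ ranges over
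$\{1,2\}$.
\begin{enumerate}
\item \emph{Frame axioms.} For all states $X$ of $\C^+$, scaffold roles
$\sigma$, $f\in F$ and $j\leq2$:
\begin{gather*}
\U\sub\pr{Go},\qquad \Q\sub\neg\N,\qquad \N\sub\{X,\exists\sigma\},\qquad
\exists f^-\sub\N,\qquad c_0\sub\neg c_1,\\
\pr{In}_j\sub\exists E_j,\qquad \exists E_j^-\sub\N .
\end{gather*}
\item \emph{Clause axioms.} For each clause $\rho$ of $\C^+$, according to its
form:
\[
\begin{array}{ll}
X\to Y: & X\sub Y;\\[2pt]
X\to\an{f}Y: & X\sub\exists P_\rho,\quad \exists P_\rho^-\sub Y,\quad
 f\sub P_\rho;\\[2pt]
X\to\an{f^-}Y: & X\sub\exists P_\rho,\quad \exists P_\rho^-\sub Y,\quad
 f^-\sub P_\rho;\\[2pt]
X\to Y_1\lor Y_2: & X\sub\exists P_\rho,\quad P_\rho\leadsto B_{\rho,i},\quad
 \exists B_{\rho,i}^-\sub Y_i,\\
 & d_i\sub P_\rho,\quad d_i^-\sub B_{\rho,i},\quad
 \exists d_i^-\sub\exists L_{B_{\rho,3-i}};\\[2pt]
X_1\land X_2\to\bot: & X_i\sub\exists T_{\rho,i},\quad t_i\sub T_{\rho,i},\quad
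 T_{\rho,i}\sub\neg K_\rho,\\
 & V_i\sub K_\rho,\quad \pr{Old}\sub\exists K_\rho,\quad
 \exists K_\rho^-\sub\N .
\end{array}
\]
\item \emph{Inspection axioms.} With $T$ ranging over the \emph{test roles},
which are $\mathit{Cut}$ and all $T_{\rho,i}$:
\begin{gather*}
\pr{Src}\sub\exists G,\qquad G\leadsto V_i,\qquad V_1\sub\neg V_2,\qquad
G^-\sub D,\qquad \mathit{Cut}\sub\neg D,\\
\pr{Chk}\sub\exists R_1,\qquad
R_1\leadsto R_2\leadsto R_3\leadsto R_4\leadsto\mathit{Cut},\\
G\leadsto R_5\leadsto R_6\leadsto D\leadsto R_7,\qquad
\exists R_7^-\sub\pr{Done},\\
h\sub\{R_1,\mathit{Cut}\},\qquad z\sub\{R_2,G\},\qquad z^-\sub\{R_3,R_5\},
\qquad h^-\sub\{R_4,R_6\},\\
d_1\sub D,\qquad d_1^-\sub R_7,\qquad \N\sub\exists L_{R_3},\\
\exists T\sub\{\exists R_1,\exists R_3\},\qquad
\exists z^-\sub\{\exists R_1,\exists L_{V_i}\},\qquad
\exists R_6^-\sub\exists R_1 .
\end{gather*}
\item \emph{Sink axioms.} For each role name $R$ above that is not itself of
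the form $L_{R'}$:
\[
\U\sub\neg\pr{Sink},\qquad \pr{Sink}\sub\{\N,\exists L_R\},\qquad
L_R\sub R,\qquad \exists L_R^-\sub\pr{Sink}.
\]
\end{enumerate}
Let $a_0=a,a_1,a_2,\dots$ be distinct constants. The ABox $\A_n$ consists of
$\Q(a)$, the atoms $D(a_m,a_{m+1})$ for $m\leq n$, and the atoms
$\pr{In}_{\iota_n(m)}(a_m)$ for $m\leq n+1$.
\end{definition}

\begin{proposition}[Simulation in \lite{}]\label{p:lite}
Let $\C$ be a checker and $n\in\mathbb{N}$.
\begin{enumerate}
\item If $\C$ accepts $n$, then $\res(\T_\C,\A_n)$ entails $\Q(a)$.
\item If $\C$ rejects $n$ on $\F$, then there are $I\in\smod(\T_\C\cup\A_n)$ and
$J\in I\oplus\smod(\T_\C\cup\{\U(a)\})$ with $\Q(a)\notin J$. They can be taken
finite if $\F$ is finite.
\item The set $\res(\T_\C,\A_n)$ is nonempty.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:lite}.
\end{proof}

\subsection{Simulating a Checker in \el{}}\label{s:el}

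In \el{} the frame lives in the old state, and a run is a part of it that could
have been kept. Conjunction is now available. Disjunction is simulated by a
choice between successors, much as in \cite{DMOS25}. Since there are no inverse
roles, the old state has to supply a role $G_f$ that contains the inverse of
$f$. It also has to supply a role $E$ that leads from $a$ to the elements where
the constraints are enforced. The new states $\pr{Out}$, $Z$ and $Z_f$ allow a
missing edge of either kind to be exposed. Let $\C'$ extend $\C$ with these
states, the state $\Q$ and the clause
\[
\Q\to\mathit{Flaw}\lor\an{s}\Big(\pr{S}\lor\an{s^-}\bigvee_{|w|\leq2}\an{w}
\mathit{Flaw}\Big),
\]
where $\mathit{Flaw}$ abbreviates
$\pr{Out}\lor\bigvee_{f\in F}\big(\an{f}\pr{Out}\lor(Z\land\an{f}Z_f)\big)$.

\begin{definition}[The \el{} Encoding]
The TBox $\T'_\C$ consists of the following axioms, for all states $X$ of
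$\C'$, $f\in F$, $k\in\{0,1\}$, $i\in\{1,2\}$ and $j\leq2$.
\begin{itemize}
\item[(E1)] The axioms $\N\sub X$, $\N\sub\exists f.\N$ and
$\N\sub\exists c_k.(\N\sqcap A_k)$, together with $A_0\sqcap A_1\sub\bot$,
$\pr{Tag}_i\sqcap\pr{Opt}_{3-i}\sub\bot$ and $\pr{Yes}_j\sqcap\pr{No}_j\sub\bot$.
\item[(E2)] For the clauses $X\to Y$, $X\to\an{f}Y$ and $X\to\an{f^-}Y$ of
$\C'$, the axioms $X\sub Y$, $X\sub\exists f.Y$ and $X\sub\exists G_f.Y$,
respectively. For a clause $\rho$ of the form $X\to Y_1\lor Y_2$, the axioms
\[
X\sub\exists P_\rho.\top,\qquad \exists P_\rho.\pr{Opt}_i\sub Y_i,\qquad
\N\sub\exists P_\rho.\pr{Tag}_i .
\]
\item[(E3)] The axiom $\U\sqcap\exists E.C\sub\Q$, whenever $C$ is a state or
$\exists G_f.Z$.
\item[(E4)] The axiom $\U\sqcap\exists E.C\sub\bot$, whenever $C$ is $\N$,
$\exists G_f.\N$, $\pr{Out}$, $Z_f\sqcap\exists G_f.Z$ or
$\pr{In}_j\sqcap\pr{No}_j$, or is $X_1\sqcap X_2$ for a clause
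$X_1\land X_2\to\bot$.
\end{itemize}
The ABox $\A'_n$ consists of $h(a_m,a_{m+1})$ for $m\leq n$, and of $\N(a_m)$
and $\pr{Yes}_{\iota_n(m)}(a_m)$ for $m\leq n+1$.
\end{definition}

\begin{proposition}[Simulation in \el{}]\label{p:el}
Proposition~\ref{p:lite} also holds with $\T'_\C$ and $\A'_n$ in place of
$\T_\C$ and $\A_n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:el}.
\end{proof}

\subsection{Complexity and Expressibility}\label{s:main}

Our main result says that one insertion under a fixed lightweight TBox is
already as hard as any finite sequence of updates by finite first-order
theories.

\begin{theorem}[Complexity of a Single Insertion]\label{t:main}
In each of \lite{} and \el{} there is a TBox $\T$ for which the set of ABoxes
$\A$ such that $\res(\T,\A)$ entails $\Q(a)$ is $\Pi^1_2$-complete. Entailment
of a ground atom by the result of a finite sequence of finite first-order
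theories is in $\Pi^1_2$.
\end{theorem}

Hence neither the surviving facts nor the lost ones can be enumerated. No
algorithm can compute an ontology that entails the same ground atoms as the
result, which rules out computing a strongest sound approximation in either
logic. The hard instances contain no rules. The lower bound therefore applies
to every hybrid update semantics that reduces to Winslett's operator on such
instances, including those of \cite{SL10} and \cite{SLS11}. For the latter we
can say exactly what rules add.

\begin{theorem}[Complexity of Dynamic MKNF Entailment]\label{t:hybrid}
Entailment of a ground atom by a finite updatable dynamic hybrid knowledge base
is complete for the class of sets that are truth-table reducible to a $\Pi^1_2$
set. Membership holds for arbitrary first-order ontologies. Hardness holds for
each of \lite{} and \el{}, with a single update that leaves the TBox and the
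rules unchanged.
\end{theorem}

The height of these bounds depends on infinite changes, but undecidability does
not.

\begin{theorem}[Undecidability under Finite Change]\label{t:finite}
For all $\T$ and $\A$, let $\res'(\T,\A)$ be a subset of $\res(\T,\A)$ that
contains every finite $J\in I\oplus\smod(\T\cup\{\U(a)\})$ for every finite
$I\in\smod(\T\cup\A)$. For each of \lite{} and \el{}, it is undecidable, given
$\T$ and $\A$, whether $\res'(\T,\A)$ entails $\Q(a)$.
\end{theorem}

Finally, a first-order description of the result may fail to exist at all.

\begin{theorem}[Failure of First-Order Definability]\label{t:def}
There are a \lite{} TBox $\T$ and an ABox $\A$ such that $\res(\T,\A)$ is not
the set of reducts of the models over $\Delta$ of any first-order theory, even
an infinite one with auxiliary predicates.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{t:main}--\ref{t:def}]
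See Appendix~\ref{a:main}.
\end{proof}

\section{Discussion}\label{s:disc}

Winslett's operator has been criticised mainly for its treatment of TBox
changes \cite{CKNZ10,SL10}, and the hybrid semantics retained it for changes to
assertions. Our results show that keeping the TBox static and lightweight is
not enough to make it computable. This gives a further reason to treat the
ontology operator as a parameter, as proposed in \cite{SLS11}. Formula-based
operators are natural candidates, since several of them are computable in
polynomial time for ABox updates in DL-Lite \cite{ZKNC19,BNR26}. The results
also constrain the search for a universal hybrid update semantics \cite{SL17}.
Such a semantics cannot both be decidable and generalise Winslett's operator on
all \lite{} ABox updates, or on all \el{} ABox updates.

Our TBoxes are cyclic, and the \lite{} construction depends on role inclusions
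and role disjointness. We leave open whether survival of a fact is decidable
without either of these two features, in particular for the dialects with
functional roles studied in \cite{DLPR09,ZKNC19}. The acyclicity conditions
that help with minimal models \cite{DMOS25} also deserve study for updates.

In summary, we showed that a single insertion under a fixed \lite{} or \el{}
TBox attains the $\Pi^1_2$ upper bound of first-order minimal change update,
and we derived the exact complexity of the layered hybrid semantics. The key
step for \lite{} was to let the update inspect the unknown old state before
relying on it.

\appendix

\section{Proofs of the Propositions on Checkers}\label{a:check}

Both checkers have states $\pr{Y}_0$ and $\pr{Y}_1$ with the clause
$\pr{Y}_0\land\pr{Y}_1\to\bot$. For words $w,w'$ put
\[
\mathit{Diff}(w,w')=\an{w}\pr{Y}_0\land\an{w'}\pr{Y}_1 .
\]
If $w(x)=w'(x)$, no weak labelling makes this formula true at $x$. Otherwise it
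is made true by labelling just the two paths from $x$.

\begin{proof}[Proof of Proposition~\ref{p:theta}]
Take the tile system that (F1) gives for $\mathcal{S}$, and let
$F=\{s,h,v,c_0,c_1,p,q,r,b,e_h,e_v\}$. Let $\mathit{Eq}$ consist of the
following equations, for $f\in F$ and $k\in\{0,1\}$:
\begin{gather*}
sf=s,\qquad c_kf=c_k,\qquad hv=vh,\qquad ph=\varepsilon,\qquad
qv=\varepsilon,\qquad rh=r,\\
e_hh=c_1,\qquad e_hv=e_h,\qquad e_vv=c_1,\qquad e_vh=e_v .
\end{gather*}
Every tile is a state, with $\gamma\land\gamma'\to\bot$ for distinct tiles.
There are also states $\pr{M}_0,\pr{M}_1$ with $\pr{M}_0\land\pr{M}_1\to\bot$.
Write $[l]$ for the disjunction of the tiles labelled by the letter $l$. The
remaining clauses are as follows, where $\gamma$ ranges over the tiles.
\begin{align*}
\pr{S}\to{}&\an{s^-}\Big(\bigvee_{(w=w')\in\mathit{Eq}}\mathit{Diff}(w,w')
 \lor\bigvee_{e\in\{e_h,e_v\}}\big(\pr{In}_0\land\mathit{Diff}(e,c_0)\big)
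 \lor(\pr{Row}_0\land\pr{Col})\Big)\\
\pr{Row}_0\to{}&\pr{In}_0\land[0]\land\an{h}\pr{Row}_1\\
\pr{Row}_1\to{}&(\pr{In}_1\land[1]\land\an{h}\pr{Row}_1)\lor
 (\pr{In}_2\land[2]\land\an{h}\pr{Row}_2)\\
\pr{Row}_2\to{}&\big((\mathit{Diff}(b,c_1)\land[\bar0])\lor
 (\mathit{Diff}(c_0,b)\land[\bar1])\big)\land\an{h}\pr{Row}_2\\
\gamma\to{}&\Big(\an{h}\bigvee_{(\gamma,\gamma')\in\mathit{Hor}}\gamma'\Big)\land
 \Big(\an{v}\bigvee_{(\gamma,\gamma')\in\mathit{Ver}}\gamma'\Big)\land
 \bigvee_{k\in\{0,1\}}(\an{h}\pr{M}_k\land\an{v}\pr{M}_k)\\
\pr{Col}\to{}&\Big(\pr{M}_0\lor\bigvee\Gamma_*\Big)\land\an{v}\pr{Col}\land
 \an{r}\an{r^-}\pr{M}_1
\end{align*}

\emph{Acceptance.} Let $n\in\Theta$ and take any frame. If an equation fails at
some $x\in W_0$, we move from $o$ back to $x$ and make the corresponding
$\mathit{Diff}$ true. This is a local run, because the words in $\mathit{Eq}$
have length at most two. If $e_h(a)$ or $e_v(a)$ differs from $c_0(a)$, we use
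the second group of disjuncts at $a$ in the same way.

Suppose that neither happens. The equations $sf=s$ show that $W_0$ is closed
under $F$. So $W_0=W$, every run is local, all equations hold everywhere, and
$c_0,c_1$ are constant.

The map $(i,j)\mapsto h^iv^j(a)$ is injective. Indeed, suppose that
$h^iv^j(a)=h^{i'}v^{j'}(a)$ with $i<i'$. Applying $p^i$ gives
$v^j(a)=h^{i'-i}v^{j'}(a)$, and applying $e_h$ gives $c_0(a)=c_1(a)$, which is
impossible. Thus $i=i'$, and symmetrically $j=j'$. We identify $(i,j)$ with its
image.

Let $\alpha(i)=1$ if $b(n+2+i,0)=c_1(a)$, and $\alpha(i)=0$ otherwise. Since
$n\in\Theta$, there is a tiling $\tau$ for $(n,\alpha)$ as in (F1). Label
$(i,j)$ by $\tau(i,j)$. Label it also by $\pr{M}_1$ if
$\tau(0,i+j)\in\Gamma_*$, and by $\pr{M}_0$ otherwise. Put $\pr{Y}_1$ at
$c_1(a)$ and $\pr{Y}_0$ everywhere else. Put $\pr{Col}$ on the first column, the
row and input states on the bottom row as $\iota_n$ dictates, and $\pr{S}$ at
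$o$. Every row contains a point labelled $\pr{M}_1$, and $r$ is constant on
each row, so the last conjunct for $\pr{Col}$ holds. The other clauses hold by
the choice of $\tau$ and $\alpha$.

\emph{Rejection.} For $\alpha\in2^\omega$ define the frame $\F_{n,\alpha}$ on
$\mathbb{N}^2$ as follows. Let $a=(0,0)$, let $h,v$ be the two successor
functions, and let $p,q$ be the corresponding truncated predecessors. The
functions $s$ and $c_0$ have the constant value $(0,0)$, and $c_1$ has the
constant value $(1,0)$. Put $r(i,j)=(0,j)$, $e_h(i,j)=(\min(i,1),0)$ and
$e_v(i,j)=(\min(j,1),0)$. Finally, put $b(n+2+i,j)=(\alpha(i),0)$, and let $b$
have the value $(0,0)$ elsewhere. The frame meets the additional conditions in
the definition of rejection. All equations hold in it, and
$e_h(a)=e_v(a)=c_0(a)$.

A weak run for $n$ must therefore use the last disjunct for $\pr{S}$, and
$\pr{In}_0$ forces it to do so at $a$. The tile clauses then give each point
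exactly one tile, and these tiles form a tiling. The restriction on input
states and the $\mathit{Diff}$ formulae force the bottom row to spell
$\iota_n\,\overline{\alpha(0)}\,\overline{\alpha(1)}\cdots$. For each $j$, the
atom $\pr{Col}(0,j)$ yields $\pr{M}_1(i,j)$ for some $i$. The tile clauses carry
$\pr{M}_1$ along the antidiagonal to $(0,i+j)$, so the tile there belongs to
$\Gamma_*$. Hence $(n,\alpha)\in\mathcal{S}$. Together with the construction in
the acceptance part, this proves:
\begin{quote}
$(\ast)$ If $(n,\alpha)\in\mathcal{S}$, then $\F_{n,\alpha}$ has a local run for
$n$. Otherwise the checker rejects $n$ on $\F_{n,\alpha}$.
\end{quote}
If $n\notin\Theta$, the second case occurs for some $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:torus}]
Let $F$ consist of $s,h,v,c_0,c_1$ and a symbol $b_\gamma$ for each tile. Let
$\mathit{Eq}$ consist of $sf=s$, $c_kf=c_k$ and $hv=vh$. Write $\gamma^+$ for
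$\mathit{Diff}(c_0,b_\gamma)$ and $\gamma^-$ for $\mathit{Diff}(b_\gamma,c_1)$.
The start clause is
\begin{align*}
\pr{S}\to\an{s^-}\Big(&\bigvee_{(w=w')\in\mathit{Eq}}\mathit{Diff}(w,w')\lor
\bigwedge_{\gamma\in\Gamma}\gamma^-\\
&\lor\bigvee_{(\gamma,\delta)\notin\mathit{Hor}}(\gamma^+\land\an{h}\delta^+)
\lor\bigvee_{(\gamma,\delta)\notin\mathit{Ver}}(\gamma^+\land\an{v}\delta^+)\Big).
\end{align*}
Suppose that the system does not tile $\mathbb{N}^2$, and take any frame. If an
equation fails on $W_0$, there is a local run as before. Otherwise $W_0=W$ and
$c_0,c_1$ are constant. Put $\pr{Y}_1$ at $c_1(a)$ and $\pr{Y}_0$ elsewhere.
Then exactly one of $\gamma^+$ and $\gamma^-$ holds at each element. One of the
disjuncts must hold somewhere, since otherwise choosing for each $(i,j)$ a tile
$\gamma$ with $\gamma^+$ at $h^iv^j(a)$ would tile $\mathbb{N}^2$. This gives a
local run.

Now suppose that the system tiles a torus, whose sides we may take to be at
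least three. Use the torus as the frame, with $a=(0,0)$ and with $s,c_0,c_1$ as
in the previous proof. Let $b_\gamma(x)=c_1(x)$ if $x$ carries $\gamma$, and
$b_\gamma(x)=c_0(x)$ otherwise. At every element, each disjunct requires some
$\mathit{Diff}(w,w')$ at a point where $w$ and $w'$ agree. So there is no weak
run, and the checker rejects $0$ on this frame.
\end{proof}

\section{Proof of the Simulation in \lite{}}\label{a:lite}

Write $\T$ for $\T_\C$. Its axioms are of three kinds: disjointness axioms,
\emph{demands} $B\sub\exists R$, and positive inclusions whose right-hand side
is a concept name or a role. Let $\cl(H)$ be the closure of a set of atoms $H$
under the third kind. Each of those axioms has one premise, so $\cl(H)$ is the
union of the closures of the members of $H$. In every demand, $R$ is a role
name. An element with an outgoing edge for every role name therefore meets all
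demands.

\subsection{From a Local Run to a Closer Model}

Let $J$ be a model of $\T$ that contains $\N(a)$. For each $x$ with
$\N(x)\in J$ and each scaffold role $\sigma$, choose a $\sigma$-successor
$\sigma(x)$ in $J$. The elements generated from $a$ by $F$ form a frame, which
we call a \emph{frame of $J$}. Below, no two elements are assumed distinct
unless we say so.

\begin{lemma}\label{l:sound}
Let $I\in\smod(\T\cup\A_n)$ and $J\in I\oplus\smod(\T\cup\{\U(a)\})$, with
$\Q(a)\notin J$. Then $\N(a)\in J$, and no frame of $J$ has a local run of $\C$
for $n$.
\end{lemma}

\begin{proof}
If $\N(a)\notin J$, then $J\cup\{\Q(a)\}$ is a closer model. So $\N(a)\in J$.
Suppose that a frame of $J$ has a local run for $n$. We construct a model
$J'<_I J$ of $\T\cup\{\U(a)\}$, contradicting the choice of $J$.

Let $\Omega=\{u\mid\pr{Sink}(u)\in J\}$, and let $H_0$ consist of the atoms of
$J$ whose arguments all lie in $\Omega$. Then $a\notin\Omega$, and $H_0$ gives
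each element of $\Omega$ an outgoing edge for every role name. If $u$ has an
$L_R$-successor in $J$, we fix one, say $u'$, and write $R(u,\ast)$ for the atom
$R(u,u')$. This atom is in $J$, and $u'\in\Omega$.

\medskip\noindent\emph{Step 1: Inspection.}
For $y\in W$ put $y'=h(y)$ and $y''=z(y')$. Consider the following four
conditions, each with a set of atoms of $J$ that we call a \emph{stage}.
\[
\begin{array}{cll}
 & \text{Condition} & \text{Stage}\\ \hline
(1) & y \text{ has no $R_1$-successor in } I & R_1(y,y'),\ R_2(y',y'')\\
(2) & y'' \text{ has no $R_3$-successor in } I &
 R_3(y'',y'),\ R_4(y',y),\ \mathit{Cut}(y,y'),\ R_3(y,\ast)\\
(3) & G(y',y)\in I & G(y',y''),\ V_1(y'',\ast),\ V_2(y'',\ast),\\
 & & R_5(y'',y'),\ R_6(y',y)\\
(4) & D(y,u)\in I \text{ only for } u=y' & D(y,d_1(y)),\ R_7(d_1(y),y)
\end{array}
\]
To \emph{inspect} $y$ is to take each stage $k$ for which conditions
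$(1),\dots,(k)$ all hold. We call $y$ \emph{good} if all four conditions hold.
The inspection axioms, together with $\N\sub\exists h$ and the sink axioms,
give two observations about $I$.
\begin{itemize}
\item[(O1)] If (1) holds, then in $I$ the element $y$ has no outgoing test
edge, is in neither $\N$ nor $\pr{Sink}$, and has no incoming edge of $z$, of
$R_6$ or of any $L_R$.
\item[(O2)] If (2) holds, then in $I$ the element $y''$ has no outgoing test
edge, is not in $\pr{Sink}$, and has no incoming $z$-edge.
\end{itemize}

\noindent\emph{Step 2: The atoms taken from $J$.}
We choose a labelling $\Lambda$ for $\C^+$ and the elements to be inspected.
\begin{itemize}
\item \emph{Case A: some $y\in W_1$ is not good.} Write $y=w(x)$ with
$x\in W_0$ and $|w|\leq2$. Let $\Lambda$ consist of $\pr{Go}(a)$, $\pr{Chk}(y)$
and the intermediate states of the clause for $\pr{Go}$ along the route through
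$o$ and $x$. Inspect only $y$.
\item \emph{Case B: all elements of $W_1$ are good.} Start with the local run.
Add $\pr{Go}(a)$ with a route to $\pr{Chk}(a)$. For every $y\in W_1$, add
$\pr{Done}(y)$ with a route back to $W_0$ and on to $\pr{S}(o)$. Inspect every
element of $W_1$.
\end{itemize}
Every input atom of $\Lambda$ belongs to $\A_n$. In Case A there are none. In
Case B, condition (4) and $D(a_m,a_{m+1})\in I$ give $h(a_m)=a_{m+1}$ whenever
$a_m\in W_0$ and $m\leq n$, so the claim follows from the definition of a run.

Let $\Lambda^*$ extend $\Lambda$ by the following edges, for each clause $\rho$
of $\C^+$.
\begin{itemize}
\item If $\rho$ is $X\to\an{f}Y$ or $X\to\an{f^-}Y$ and $X(x)\in\Lambda$, add
$P_\rho(x,u)$, where $u$ witnesses the right-hand side.
\item If $\rho$ is $X\to Y_1\lor Y_2$ and $X(x)\in\Lambda$, choose $i$ with
$Y_i(x)\in\Lambda$. Add $P_\rho(x,d_i(x))$, $B_{\rho,i}(d_i(x),x)$ and
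$B_{\rho,3-i}(d_i(x),\ast)$.
\item If $\rho$ is $X_1\land X_2\to\bot$ and $X_i(x)\in\Lambda$, add
$T_{\rho,i}(x,t_i(x))$. This happens only in Case B with $x\in W_1$, and for at
most one $i$ for each $\rho$ and $x$.
\end{itemize}
Let $H$ be the closure of the union of $H_0$, $\{\U(a)\}$, $\Lambda^*$ and the
stages taken. Then $H\subseteq J$. The only atoms that the closure adds come
from stage 3: the edge $D(y'',y')$, and $K_\rho$-edges from $y''$ into $\Omega$.
In particular, $H$ contains no $\Q$-atom, its only $\U$-atom is $\U(a)$, and
$\N(a)\notin H$.

Call an atom $\beta\in I$ \emph{dropped} if $H\cup\cl(\{\beta\})$ violates a
disjointness axiom, and \emph{kept} otherwise. Let $J'$ consist of $H$ and the
kept atoms. No atom of $I\cap J$ is dropped, and $\Q(a)$ is kept, so $J'<_I J$.
The set $J'$ is closed under $\cl$. It satisfies the disjointness axioms, since
two atoms of $H$ both lie in $J$, two kept atoms both lie in $I$, and a kept
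atom has no conflict with $H$. It remains to check the demands.

First note that an edge can be dropped only by a role disjointness axiom. Its
closure contains no $\Q$-atom or $\U$-atom, $H$ contains no $\Q$-atom, and
$\pr{Sink}(a)\notin I$ because $\Q(a)\in I$. Consequently, all edges of $R_1$,
$R_3$, $R_7$ and $E_j$ in $I$ are kept.

\medskip\noindent\emph{Step 3: Demands raised by atoms of $H$.}
Demands at elements of $\Omega$ are met by $H_0$. Those that the clause axioms
raise for $\Lambda^*$ are met by $\Lambda^*$. An input atom belongs to $I$, so
it has a kept $E_j$-edge. The source of a test edge in $H\setminus H_0$ has had
stages 1 and 2 taken, and these supply its $R_1$-edge and its $R_3$-edge. The
atoms $\pr{Chk}(y)$ and the stages raise further demands. These are met within
the same stage or an earlier one, with four exceptions.
\begin{itemize}
\item $\pr{Chk}(y)$ demands an $R_1$-edge at $y$. Either stage 1 is taken, or
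(1) fails and there is a kept edge.
\item $R_2(y',y'')$ demands an $R_3$-edge at $y''$. Either stage 2 is taken, or
(2) fails and there is a kept edge.
\item $D(y'',y')$ demands an $R_7$-edge at $y'$. By (3) we have $D(y,y')\in I$,
so $I$ contains such an edge, and it is kept.
\item $R_6(y',y)$ demands a $D$-edge at $y$. Either stage 4 is taken, or
$D(y,u)\in I$ for some $u\neq y'$. That edge is dropped only if
$\mathit{Cut}(y,u)\in H$. In that event $\mathit{Cut}(y,u)\in H_0$, so
$y\in\Omega$.
\end{itemize}

\noindent\emph{Step 4: Demands raised by kept atoms.}
Suppose that a kept atom makes $B$ true at $u$, and that $B\sub\exists R$ is a
demand. Then $I$ contains an edge $R(u,u')$. We are done if this edge is kept
or if $u\in\Omega$. Otherwise its closure conflicts with an edge of
$H\setminus H_0$. The edges of $H\setminus H_0$ whose roles occur in
disjointness axioms are of four types.
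\begin{enumerate}
\item[a)] \emph{The edge $\mathit{Cut}(y,y')$ of stage 2.} Then $D(y,y')$ is in
the closure of $R(u,u')$, which can happen in two ways.

The first is that $u=y$ and $R\in\{D,d_1,L_D,L_{d_1}\}$. These roles are
demanded only by $\exists R_6^-$, $\N$ and $\pr{Sink}$, all of which (O1)
excludes.

The second is that $(u,u')=(y',y)$ and $R\in\{G,z,L_G,L_z\}$. By (O1), $R=G$.
Then (3) holds, and stage 3 supplies $G(y',y'')$.

\item[b)] \emph{An edge $T_{\rho,i}(y,t_i(y))$, where $y$ is good and has been
inspected.} Then $u=y$, and $R$ is $K_\rho$, $V_1$, $V_2$ or one of their
$L$-roles. Those $L$-roles are demanded only by $\pr{Sink}$ and $\exists z^-$,
which (O1) excludes.

The roles $V_1,V_2$ are demanded only by $\exists G^-$. By (4) and $G^-\sub D$,
the only $G$-edge into $y$ in $I$ is $G(y',y)$. It is dropped because
$\mathit{Cut}(y,y')\in H$. So no kept atom raises this demand.

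Finally, let $R=K_\rho$. By (3), $I$ contains edges $V_1(y,u_1)$ and
$V_2(y,u_2)$, and $u_1\neq u_2$ since $V_1\sub\neg V_2$. Thus $I$ has two
$K_\rho$-edges leaving $y$. As $y\notin\Omega$, the set $H$ has only one edge of
$T_{\rho,1}$ or $T_{\rho,2}$ leaving $y$. One of the two $K_\rho$-edges is
therefore kept.

\item[c)] \emph{The edge $D(y,d_1(y))$ of stage 4.} A conflict requires a
$\mathit{Cut}$-edge leaving $y$ in $I$, which (O1) excludes.

\item[d)] \emph{An edge of $D$, $K_\rho$ or $V_i$ that leaves $y''$ and comes
from stage 3.} By (O2) there is no conflict with a test edge. So the conflict
is between $V_1$ and $V_2$, we have $u=y''$, and $R$ is $V_1$, $V_2$ or one of
their $L$-roles. The $L$-roles are demanded only by $\pr{Sink}$ and
$\exists z^-$, which (O2) excludes. Stage 3 supplies both a $V_1$-edge and a
$V_2$-edge at $y''$.
\end{enumerate}
Hence $J'$ is a model of $\T\cup\{\U(a)\}$, the desired contradiction.
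\end{proof}

\subsection{From a Rejecting Frame to a Minimal Change}

The next proof is a saturation argument in the style of \cite{EG95}.

\begin{lemma}\label{l:complete}
If $\C$ rejects $n$ on $\F$, then there are $I\in\smod(\T\cup\A_n)$ and
$J\in I\oplus\smod(\T\cup\{\U(a)\})$ with $\Q(a)\notin J$. They are finite if
$\F$ is finite.
\end{lemma}

\begin{proof}
Embed $W$ in $\Delta$ so that $h^m(a)=a_m$ for $m\leq n+1$ and infinitely many
constants remain unused. Take distinct fresh elements $d_1(x),d_2(x),z(x)$ for
each $x\in W$.

Number the role names that are not $L$-roles from $1$ to $k$, and let $\Omega$
be a fresh copy of $\mathbb{Z}_{2k+1}$. Let $H_0$ be the closure of the atoms
$\pr{Sink}(u)$ and $L_R(u,u+j)$, where $u\in\Omega$ and $R$ has number $j$. Each
pair of distinct elements carries the closure of exactly one $L$-edge, and no
role is included in two roles that are declared disjoint. So $H_0$ is a model
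of $\T$ in which each element of $\Omega$ has an outgoing edge for every role
name. Fix distinct $\omega_1,\omega_2\in\Omega$.

\emph{The old state.} Let $I$ be the closure of $H_0\cup\A_n$ together with the
edges $E_j(x,\omega_1)$ for $\pr{In}_j(x)\in\A_n$ and, for all $x\in W$,
\[
\pr{Old}(x),\quad V_1(x,\omega_1),\quad V_2(x,\omega_2),\quad
\pr{Src}(h(x)),\quad G(h(x),x),\quad R_5(x,\omega_1),\quad R_7(x,\omega_1).
\]
Outside $\Omega$, demands are raised only by $\pr{In}_j$, $\pr{Old}$,
$\pr{Src}$, $\exists G^-$ and $\exists D^-$, and all of them are met. No
disjointness axiom is violated. Thus $I$ is a model of $\T\cup\A_n$.

\emph{The new state.} Let $H$ be the closure of $H_0\cup\{\U(a)\}$ together with
the following atoms, for all $x\in W$, $f\in F$, $i\in\{1,2\}$ and clauses
$\rho$ of the appropriate form:
\begin{itemize}
\item $\N(x)$, $f(x,f(x))$, $d_i(x,d_i(x))$, $z(x,z(x))$ and $t_i(x,\omega_i)$;
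\item $L_{R_3}(x,\omega_1)$, $L_{B_{\rho,3-i}}(d_i(x),\omega_1)$,
$L_{V_i}(z(x),\omega_i)$ and $R_1(z(x),\omega_1)$;
\item $R_4(x,\omega_1)$ and $R_6(x,\omega_1)$, if $x$ has no $h$-predecessor;
\item $P_\rho(x,x)$, if $\rho$ is $X\to\an{f^-}Y$ and $x$ has no
$f$-predecessor;
\item $K_\rho(x,a)$, and also $E_j(x,a)$ for each $j$ with
$\pr{In}_j(x)\notin\A_n$.
\end{itemize}
Obtain $J$ from $I\cup H$ by removing $\Q(a)$ and, for all $x\in W$, the atoms
$V_i(x,\omega_i)$, $K_\rho(x,\omega_i)$, $G(h(x),x)$ and $D(x,h(x))$. The closure
of each removed atom conflicts with $H$.

The set $J$ is closed under $\cl$. Outside $H_0$, its test edges are
$\mathit{Cut}(x,h(x))$ and $T_{\rho,i}(x,\omega_i)$. Its $D$-edges are
$D(x,d_1(x))$ and $D(z(x),x)$, its $K_\rho$-edges are $K_\rho(x,a)$ and
$K_\rho(z(x),\omega_i)$, and its $V_i$-edges are $V_i(z(x),\omega_i)$. Since also
$c_0(x)\neq c_1(x)$, no disjointness axiom is violated.

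The demands at $d_i(x)$ and at $z(x)$ are met by the edges back to $x$ and the
edges in the second item. At $x\in W$, the demand for $R_7$ and the demands of
the input atoms in $\A_n$ are met by edges that remain from $I$. All other
demands at $x$ are met by $H$. So $J$ is a model of $\T\cup\{\U(a)\}$.

\emph{Minimality.} Let $J'\leq_I J$ be a model of $\T\cup\{\U(a)\}$. It contains
$H_0$ and all atoms $\pr{Old}(x)$ and $\pr{Src}(h(x))$. We first show that
$\N(a)\in J'$.

Suppose otherwise. Then $J'$ contains no edge $K_\rho(x,a)$ or $E_j(x,a)$. For
each clause $\rho$ of the form $X_1\land X_2\to\bot$ and each $x\in W$, it must
contain $K_\rho(x,\omega_i)$ for some $i$. It therefore lacks
$T_{\rho,i}(x,\omega_i)$, and hence also $X_i(x)$. For $x\in W$ it contains
$\pr{In}_j(x)$ only if this atom is in $\A_n$.

For a clause $\rho$ with $\an{f}$ or $\an{f^-}$, the $P_\rho$-edges leaving $x$
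in $I\cup J$ are exactly the moves allowed in a weak labelling. For a
disjunctive clause $\rho$, they lead to $d_1(x)$ and $d_2(x)$, and the only
$B_{\rho,i}$-edge leaving $d_i(x)$ returns to $x$. So the state atoms of $J'$ on
$W$ form a weak labelling for $\C^+$.

This labelling contains $\pr{Go}(a)$, and hence $\pr{Chk}(y)$ for some $y\in W$.
Put $y'=h(y)$ and $y''=z(y')$. Since $h$ is injective, each of
\[
R_1(y,y'),\quad R_2(y',y''),\quad R_3(y'',y'),\quad R_4(y',y),\quad
\mathit{Cut}(y,y')
\]
is the only edge of its role that leaves its source in $I\cup J$. They all
belong to $J'$, which therefore lacks $D(y,y')$ and $G(y',y)$. Now
$\pr{Src}(y')$ forces $G(y',y'')$. This in turn forces
\[
R_5(y'',y'),\quad R_6(y',y),\quad D(y,d_1(y)),\quad R_7(d_1(y),y),\quad
\pr{Done}(y).
\]
Because $s$ is constant, the clause for $\pr{Done}$ gives $\pr{S}(a)$. As
$o=a$ and $W_0=W$, we have a weak run of $\C$ for $n$, contrary to the
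assumption.

Thus $\N(a)\in J'$. Each scaffold edge that leaves an element of $W$ is the only
one of its role there, and $a$ generates $W$. So $J'$ contains all atoms in the
first item. The $t_i$-edges then exclude both old $K_\rho$-edges and force
$K_\rho(x,a)$. Every other listed edge is now demanded at its source and is the
only edge of its role leaving that source in $I\cup J$. Hence $H\subseteq J'$.
The removed atoms conflict with $H$, so $J'=J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lite}]
Items 1 and 2 follow from Lemmas~\ref{l:sound} and~\ref{l:complete}. For item 3,
take $H_0$ as in the last proof and form $\cl(H_0\cup\A_n\cup\{\U(a)\})$. Its
unmet demands concern $E_j$, $R_7$ and the role $P_\rho$ of the clause for
$\pr{Go}$. Meeting them by edges to $\omega_1$ gives a model of
$\T\cup\A_n\cup\{\U(a)\}$. This model is its own update, so it belongs to
$\res(\T,\A_n)$.
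\end{proof}

\section{Proof of the Simulation in \el{}}\label{a:el}

\begin{proof}[Proof of Proposition~\ref{p:el}]
Write $\T$ for $\T'_\C$.

\emph{Item 1.} Suppose that $\C$ accepts $n$, that $I\in\smod(\T\cup\A'_n)$, and
that $J\in I\oplus\smod(\T\cup\{\U(a)\})$ lacks $\Q(a)$. Choose witnesses in $I$
for the existential axioms in (E1), with $c_k(x)$ in $A_k$ and with
$h(a_m)=a_{m+1}$ for $m\leq n$. They generate a frame from $a$, and all its
elements are in $\N$ in $I$.

Let $O=\{y\mid E(a,y)\in J\}$. By (E3), no element of $O$ has a state in $J$, so
none is in $\N$ in $J$. The minimality of $J$ has two consequences.
\begin{itemize}
\item[(i)] Every atom of $J$ other than $\U(a)$ whose predicate is $\U$, $E$,
$\pr{Opt}_i$ or $\pr{No}_j$ belongs to $I$. These predicates occur on no
right-hand side, so removing such an atom from $J$ leaves a model.
\item[(ii)] If $G_f(u,y)\in J$ and $y\in O$, then $G_f(u,y)\in I$. On right-hand
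sides $G_f$ occurs only with a state as its filler, so removing this edge also
leaves a model.
\end{itemize}

Call $y\in W$ \emph{flawed} if $y\notin O$, or if for some $f\in F$ we have
$f(y)\notin O$ or $G_f(f(y),y)\notin I$. At a flawed $y$ we make
$\mathit{Flaw}$ true as follows. If $y$ or some $f(y)$ lies outside $O$, we put
$\pr{Out}$ there. Otherwise we use $Z(y)$ and $Z_f(f(y))$ for one $f$ with
$G_f(f(y),y)\notin I$. By (ii), this edge is not in $J$ either.

We now choose a labelling $\Lambda$ for $\C'$ that contains $\Q(a)$.
\begin{itemize}
\item If $a$ is flawed, make $\mathit{Flaw}$ true at $a$.
\item Suppose that $a$ is not flawed but some element of $W_1$ is. Then there
are an unflawed $x\in W_0$ and a word $w$ with $|w|\leq2$ such that $w(x)$ is
flawed. This is clear if no element of $W_0$ is flawed. Otherwise, take the
first flawed element on a path within $W_0$ from $a$ to a flawed element. Move
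through $o$ and $x$, and make $\mathit{Flaw}$ true at $w(x)$.
\item If no element of $W_1$ is flawed, move to $o$ and use a local run for $n$.
\end{itemize}
In all three cases, every backward move leads from some $f(x)$ to an unflawed
$x$. Let $H$ consist of $\Lambda$, the edges $f(x,f(x))$ for its forward moves,
the edges $G_f(f(x),x)$ for its backward moves, and one edge for each use of a
disjunctive clause $\rho$ at an element $x$. That edge is $P_\rho(x,t)\in I$,
where $\pr{Tag}_i(t)\in I$ and $Y_i(x)\in\Lambda$.

Then $H\subseteq I$, the first argument of every atom of $H$ is in $W$, and all
$G_f$-edges of $H$ end in $O$. Put $J'=J\cup H$. Since $\Q(a)\in H$, we have
$J'<_I J$. We reach a contradiction by showing that $J'$ is a model of $\T$.

Axioms whose left-hand side is a concept name hold in $J'$, because each atom
has its witnesses in $J$ or in $H$. The disjointness axioms in (E1) mention no
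predicate of $H$. For $\exists P_\rho.\pr{Opt}_i\sub Y_i$, consider an edge
$P_\rho(x,t)\in H$ that was chosen for the disjunct $Y_{i'}$. If
$\pr{Opt}_i(t)\in J'$, then $\pr{Opt}_i(t)\in I$ by (i). Since
$\pr{Tag}_{i'}(t)\in I$, we get $i=i'$, so $Y_i(x)\in H$.

It remains to check (E3) and (E4). Let $\U(u)$ and $E(u,y)$ be in $J'$, and
hence in $J$.

Suppose first that $u\neq a$. By (i), both atoms are in $I$. By (E4), $y$ is in
neither $\N$ nor any $\exists G_f.\N$ in $I$. In particular, $y$ is not the first
argument of an atom of $H$. A concept $C$ from (E3) or (E4) could then become
true at $y$ only through atoms $G_f(y,x)\in J$ and $Z(x)\in H$. But then
$x\in O\cap W$, so (ii) puts $y$ in $\exists G_f.\N$ in $I$, which is
impossible. The axioms thus hold at $u$ because they hold in $J$.

Now let $u=a$, so that $y\in O$. The axioms (E3) hold because $\Q(a)\in J'$. For
(E4), note that all states of $y$ in $J'$ come from $\Lambda$. This excludes
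$\pr{Out}$ and the concepts $X_1\sqcap X_2$. The element $y$ is not in $\N$. It
is not in $\exists G_f.\N$ either, since $J$ satisfies (E4) and the new
$G_f$-edges end in $O$. If $\pr{In}_j(y)\in\Lambda$, then $\pr{Yes}_j(y)\in I$,
so $\pr{No}_j(y)\notin J'$ by (i).

Finally, suppose that $Z_f(y)$, $G_f(y,x)$ and $Z(x)$ are in $J'$. If
$Z(x)\in J$, then $x\notin O$. The edge is then in $J$, and (E3) gives
$\Q(a)\in J$, a contradiction. If $Z(x)\in\Lambda$, then $y=f(x)$, and the edge
was chosen to lie outside $I\cup J$, again a contradiction. So $J'$ is a model
of $\T$.

\emph{Item 2.} Let $\C$ reject $n$ on $\F$. Embed $W$ in $\Delta$ so that
$h^m(a)=a_m$ for $m\leq n+1$, leaving two further constants $\omega_1,\omega_2$.
Let $I$ consist of $\A'_n$, the atoms $A_k(c_k(a))$, $\pr{Tag}_i(\omega_i)$ and
$\pr{Opt}_i(\omega_i)$, and the following atoms for each $x\in W$:
\begin{itemize}
\item $\N(x)$, $E(a,x)$, all state atoms $X(x)$, and all edges
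$P_\rho(x,\omega_i)$;
\item $f(x,f(x))$ and $G_f(f(x),x)$, and also $G_f(x,x)$ if $x$ has no
$f$-predecessor;
\item $\pr{No}_j(x)$, for each $j$ with $\pr{Yes}_j(x)\notin\A'_n$.
\end{itemize}
This is a model of $\T\cup\A'_n$, with (E3) and (E4) holding because $\U$ is
empty. Obtain $J$ by adding $\U(a)$ and removing all atoms of $\N$, of the states
and of the roles $P_\rho$. Then $J$ is a model of $\T\cup\{\U(a)\}$ that lacks
$\Q(a)$.

Suppose that $J'<_I J$ is also a model of $\T\cup\{\U(a)\}$. It contains a
removed atom, and hence a state atom on $W$. By (E3) it contains $\Q(a)$. By
(E2) and (E4), its state atoms form a weak labelling for $\C'$ that obeys the
restriction on input states. The formula $\mathit{Flaw}$ holds nowhere, because
(E4) forbids $\pr{Out}$ and all edges $G_f(f(x),x)$ are present. So
$\pr{S}(a)\in J'$, and we have a weak run for $n$, a contradiction. Thus $J$ is
minimal. Both $I$ and $J$ are finite if $\F$ is.

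\emph{Item 3.} Build $I$ as in item 2 from any frame that meets the additional
conditions in the definition of rejection. Remove all $E$-edges and add $\U(a)$.
The outcome is a model of $\T\cup\A'_n\cup\{\U(a)\}$, so it belongs to
$\res(\T,\A'_n)$.
\end{proof}

\section{Proofs of the Main Theorems}\label{a:main}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The result of $\an{\mathcal{O}_i}_{i<k}$ fails to entail an atom $\beta$ if and
only if there are interpretations $I_0,\dots,I_{k-1}$ with the following
properties: $I_i\models\mathcal{O}_i$ for all $i$, $\beta\notin I_{k-1}$, and no
model $J'$ of $\mathcal{O}_i$ satisfies $J'<_{I_{i-1}}I_i$ for any $0<i<k$.
Interpretations are subsets of a countable set, and first-order satisfaction is
$\Delta^1_1$ uniformly in the formula. The condition is therefore $\Sigma^1_2$,
and entailment is in $\Pi^1_2$. Omitting the condition on $\beta$ shows that
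nonemptiness of the result is in $\Sigma^1_2$.

For hardness, let $\C$ be the checker of Proposition~\ref{p:theta}. By
Propositions~\ref{p:lite} and~\ref{p:el}, each of $\res(\T_\C,\A_n)$ and
$\res(\T'_\C,\A'_n)$ entails $\Q(a)$ if and only if $n\in\Theta$. Neither TBox
depends on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hybrid}]
Only finitely many predicates occur in the knowledge base, so a layering can be
found by exhaustive search. Let $\mathit{At}$ consist of the query and the atoms
that occur in the programs. Each subset $\mathit{At}'$ of $\mathit{At}$, read as
the set of true atoms, determines the reduced form of every layer.

Some dynamic MKNF model entails exactly $\mathit{At}'$ among the atoms of
$\mathit{At}$ if and only if each reduced layer has a model that agrees with
$\mathit{At}'$ on the atoms of $\mathit{At}$ in that layer. For a rule layer this
is decidable, since its programs are finite and ground. For an ontology layer
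it is a Boolean combination of one nonemptiness statement and finitely many
entailment statements. By the previous proof, each of these is computably
equivalent to a membership or non-membership statement about $\Theta$. Ranging
over the finitely many subsets $\mathit{At}'$ gives a truth-table reduction to
$\Theta$.

Conversely, a set that is truth-table reducible to a $\Pi^1_2$ set is
truth-table reducible to $\Theta$. Given an input, compute the questions
$n_1,\dots,n_m$ and the Boolean function. In the chosen logic, take $m$ copies
of the TBox of Theorem~\ref{t:main} with pairwise disjoint predicates. The
initial ontology contains these copies, and the ABox for $n_i$ in the $i$-th
vocabulary. The updating ontology contains the same copies and the facts
$\U_i(a)$. For each accepting row of the truth table, the initial program has a
rule with the new head $\pr{Goal}(a)$. Its body contains $\Q_i(a)$ if the $i$-th
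answer in the row is positive, and the default negation of $\Q_i(a)$ otherwise.
The updating program is empty.

Make each copy an ontology layer, and put $\pr{Goal}$ in a final rule layer. By
item 3 of Propositions~\ref{p:lite} and~\ref{p:el}, every ontology layer has a
model. The $i$-th of these entails $\Q_i(a)$ exactly when $n_i\in\Theta$. So there
is exactly one dynamic MKNF model, and it entails $\pr{Goal}(a)$ if and only if
the input belongs to the given set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Given a tile system, compute the checker of Proposition~\ref{p:torus}. Let $\T$
and $\A$ be its encoding for $n=0$ in the chosen logic. If the system does not
tile $\mathbb{N}^2$, then $\res(\T,\A)$ entails $\Q(a)$, and so does its subset
$\res'(\T,\A)$. If the system tiles a torus, then item 2 of
Proposition~\ref{p:lite} or~\ref{p:el} gives finite $I$ and $J$ with
$\Q(a)\notin J$, and $J\in\res'(\T,\A)$. A decision procedure would therefore
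contradict (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:def}]
Give the set of interpretations the product topology. The models over $\Delta$
of a first-order theory form a Borel set, so their reducts form an analytic
set. Analytic sets are closed under Borel preimages, and an analytic set with
an analytic complement is Borel \cite{K95}.

Let $\C$ be the checker of Proposition~\ref{p:theta}, and put
$M=\res(\T_\C,\A_0)$. For $\alpha\in2^\omega$, let $J_\alpha$ be the
interpretation $J$ that the proof of Lemma~\ref{l:complete} builds from
$\F_{0,\alpha}$, using the same constants for all $\alpha$. That construction
uses the absence of weak runs only to prove minimality, so $J_\alpha$ is always
defined and is a model of $\T_\C$. Whether a given atom belongs to $J_\alpha$ is
an arithmetical property of $\alpha$. Hence $\alpha\mapsto J_\alpha$ is Borel.

If $(0,\alpha)\notin\mathcal{S}$, then $J_\alpha\in M$ by $(\ast)$ and the proof
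of Lemma~\ref{l:complete}. Suppose instead that $(0,\alpha)\in\mathcal{S}$. By
$(\ast)$, the frame $\F_{0,\alpha}$ has a local run for $0$. It is a frame of
$J_\alpha$, and $\Q(a)\notin J_\alpha$, so $J_\alpha\notin M$ by
Lemma~\ref{l:sound}.

The preimage of $M$ is thus the complement of
$\{\alpha\mid(0,\alpha)\in\mathcal{S}\}$, which is an analytic set that is not
Borel. This complement is not analytic, and therefore neither is $M$.
\end{proof}

\end{document}
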